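# Tight Price of Anarchy for Polynomial Bottleneck Routing Games on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polynomial bottleneck routing game, a player pays the sum of $C_e^M$ over the edges of its path, where $C_e$ is the number of players on edge $e$ and $M\ge1$ is a fixed integer. The social cost is $\max_e C_e$. With $m$ edges the worst price of anarchy is known to be $\Theta(m^{1/(M+1)})$, but the network that attains it is poorly connected. We ask how much good connectivity helps. Consider undirected networks of conductance at least $\phi$ in which players may use every path. For each sufficiently small constant $\phi$, we show that the worst pure price of anarchy is
$$\Theta\Big((\log m)^{1/(2M)}\;2^{\sqrt{(2/M)\log_2 m}}\Big).$$
This is smaller than every power of $m$ and larger than every power of $\log m$. We also find the dependence on $\phi$, up to a constant factor, down to $\phi=m^{-M/(M+1)+o(1)}$. The lower bound holds for the best equilibrium and with maximum degree six. Even a random regular network of fixed degree at least three has, with high probability, a game in which every equilibrium loses a factor $2^{\Omega(\sqrt{\log m})}$. The main technique is *depth doubling*, which limits how far a selfish player travels into the congested part of a network.

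## I. Introduction

We study atomic routing games in which each player selects one path between its two terminals so as to minimize its own delay. The outcome is judged by the bottleneck congestion $C$, the largest number of players on one edge. This quantity measures the worst hot spot of the network [2], and together with path length it determines how quickly packets can be delivered [3]. The *price of anarchy* ($PoA$) compares the worst Nash equilibrium with the optimal congestion $C^*$. The *price of stability* ($PoS$) does the same for the best equilibrium.

Kannan, Busch and Vasilakos [1] introduced *polynomial bottleneck games*, in which a resource with $C_e$ users has delay $C_e^M$. They proved that $PoA=O(m^{1/(M+1)})$ with $m$ resources. In their matching example, players crowd onto one edge because every alternative is a detour of $m^{M/(M+1)}$ edges. That network has very sparse cuts.

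Communication networks are often designed to have no sparse cuts, that is, to be expanders. In an expander detours are short and plentiful, and even a routing that ignores congestion can come within $O(\log m)$ of the optimum [10]. One might expect players who actively avoid congestion to do about as well. This leads to our question: *what is the price of anarchy of polynomial bottleneck games when the network is an expander?*

Throughout, networks are undirected and players may use every path. Some assumption of this kind is necessary, since otherwise any instance could be made into an expander by adding edges that nobody may use.

### A. Contributions

Logarithms are to base 2. For $m$ edges and conductance at least $\phi$, put
$$\Lambda=\log\big(\phi^{1+1/M}m\big),\qquad \Gamma(\phi,\Lambda)=\Big(\frac{\sqrt\Lambda}{\phi}\Big)^{1/M}2^{\sqrt{2\Lambda/M}} .$$
We prove three results for every fixed $M$.

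1. **Upper bound** (Theorem IV.3). If $\Lambda\ge(\log\log m)^4$, every game on such a network has $PoA=O(\Gamma(\phi,\Lambda))$.

2. **Matching lower bound** (Theorem V.1). If $\phi$ is below an absolute constant and $\Lambda$ is above a constant, some game on a network of maximum degree six, with at most $m$ edges and conductance at least $\phi$, has $PoS=\Omega(\Gamma(\phi,\Lambda))$.

3. **Typical networks** (Theorem V.2). Every large network with constant conductance, bounded degrees of at least three, and few short cycles has a game with $PoS=2^{\Omega(\sqrt{\log m})}$. This covers random regular graphs of fixed degree at least three.

For small constant $\phi$, the first two results give the formula in the abstract. They also show when connectivity begins to help. If $\phi=O(m^{-M/(M+1)})$, the bound of [1] remains tight. If $\phi\ge m^{-M/(M+1)+\varepsilon}$ for a fixed $\varepsilon>0$, it improves by a polynomial factor, to $\phi^{-1/M}m^{o(1)}$. In the narrow window where $\Lambda$ is unbounded but below $(\log\log m)^4$, our bounds agree only up to a factor $2^{O((\log\log m)^2)}$.

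The base 2 in the answer comes from the triangle inequality. Define the *depth* of a point as its distance, measured in delay, from a root in the uncongested part of the network. A player with both terminals at depth $\theta$ can travel through the root at cost $2\theta$. Its equilibrium path therefore reaches depth about $2\theta$ at most. Our upper bound combines this limit with expansion. Our lower bound attains it at $\Theta(\sqrt\Lambda)$ successive scales.

### B. Related Work

Rosenthal [4] proved that congestion games have pure equilibria, and Koutsoupias and Papadimitriou [5] introduced the price of anarchy. For polynomial delays, with total delay as the social cost, it is bounded in terms of the degree alone [6].

For the bottleneck social cost, Banner and Orda [2] and Busch and Magdon-Ismail [7] let each player pay the maximum congestion on its path. The bounds in [7] depend on path and cycle lengths. Kannan and Busch [8] obtain $O(\log L\cdot\log m)$ for exponential delays and paths of at most $L$ edges. The closest work to ours is [1], and we know of no earlier bound for its games in terms of conductance. (The "expansion" technique of [1] is a counting argument on resources and does not refer to graph expansion.)

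On expanders, Kelner and Maymounkov [9] showed that sending each commodity along its own electrical flow is $O(\phi^{-2}\log m)$-competitive for congestion. Florescu, Kyng, Probst Gutenberg and Sachdeva [10] improved this to $O(\phi^{-1}\log m)$. Lemma IV.2 follows their idea of deriving a differential inequality for level sets. They work with the voltages of one commodity, whereas our commodities interact and have no common voltage. Depth doubling supplies the replacement.

Li and Tucci [11] attach trees to an expander to obtain high congestion under minimum-hop routing. Our tight instance has a similar shape, but its edge lengths must be produced by the players' own congestion. Chung, Young and Zhao [12] study a different aspect of selfish routing on expanders, Braess's paradox. Other standard tools are credited where we use them.

### Outline of Paper

Section II defines the games. Section III proves the depth doubling inequality, and Section IV derives the upper bound from it. Section V contains the two lower bounds.

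## II. Definitions

A *network* is a connected simple undirected graph $H=(V,E)$ with $m=|E|$. For $U\subseteq V$, let $\mathrm{vol}(U)$ be the sum of the degrees in $U$, and let $\partial U$ be the set of edges with exactly one end in $U$. For $0<\phi\le1$, the network is a *$\phi$-expander*, or has *conductance at least $\phi$*, if
$$|\partial U|\ge\phi\,\mathrm{vol}(U)\quad\text{whenever }\mathrm{vol}(U)\le m .$$

A *game* on $H$ is specified as follows.

- There is a finite nonempty set of players. Player $\pi_i$ has terminals $s_i\ne t_i$, and its strategies are all simple $s_i$–$t_i$ paths.
- A *state* $S$ assigns a path $S_i$ to each player. The *congestion* $C_e$ is the number of these paths that use $e$, in either direction.
- The *player cost* is $pc_i(S)=\sum_{e\in S_i}C_e^M$.
- The *social cost* is $C(S)=\max_eC_e$. An optimal state $S^*$ has the minimum social cost, denoted $C^*$.

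A state is a (pure) *Nash equilibrium* if no player can lower its cost by changing its own path. $PoA$ and $PoS$ are the largest and smallest values of $C(S)/C^*$ over equilibria. Unless stated otherwise, hidden constants depend only on $M$. We write $x_+=\max\{x,0\}$.

## III. Depth Doubling

This section applies to every network. Fix an equilibrium $S$ with social cost $C$, an optimal state $S^*$, and a *root* $z\in V$.

*Preliminaries:* Put $B=2C^*+M+1$ and
$$\ell_e=\Big(\frac{C_e+1}{B}\Big)^M,\qquad w_e=\Big(\frac{C_e}{B}\Big)^M .$$
Regard each edge $e$ as a line segment of length $\ell_e$, and let $d$ be the resulting distance. A player who changes its path raises each congestion by at most one, so
$$\sum_{e\in S_i}w_e\le d(s_i,t_i).\tag{1}$$

The *depth* of a point $x$ is $D(x)=d(z,x)$. On an edge $e=uv$, the point at offset $y$ from $u$ has depth
$$\min\{D(u)+y,\;D(v)+\ell_e-y\}.\tag{2}$$
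For $\theta\ge0$, let $\ell_e(\theta)$ be the length of the part of $e$ that has depth greater than $\theta$. For a path $P$ put $\ell_P(\theta)=\sum_{e\in P}\ell_e(\theta)$. The total length deeper than $\theta$ is
$$A(\theta)=\sum_{e\in E}\ell_e(\theta).$$

The main result of this section says that heavy congestion beyond depth $2\theta$ requires a large amount of network beyond depth $\theta$.

**Theorem III.1 (Depth doubling).** *For every $\theta\ge0$,*
$$\sum_{e\in E}\ell_e^{1/M}\,\ell_e(2\theta)\le A(\theta).$$

We first treat a single player. Let $\epsilon_e=1-w_e/\ell_e$. Bernoulli's inequality gives $0\le\epsilon_e\le M/(C_e+1)$.

**Lemma III.2.** *If a player has equilibrium path $P$ and optimal path $Q$, then*
$$\ell_P(2\theta)\le2\ell_Q(\theta)+\sum_{e\in P}\epsilon_e\ell_e(\theta).$$

*Proof.* Let $s,t$ be the player's terminals, and let $\xi$ denote the last sum. Since $(1-\epsilon_e)\ell_e(\theta)\le w_e$, inequality (1) gives
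$$\ell_P(\theta)\le d(s,t)+\xi.\tag{3}$$
If all of $Q$ is deeper than $\theta$, then $d(s,t)\le\ell_Q(\theta)$, and the claim follows from (3). The claim is also immediate if $\ell_P(2\theta)=0$. So assume that $Q$ has a point of depth at most $\theta$, and that $P$ has a point $x$ of depth greater than $2\theta$.

Put $\sigma=(D(s)-\theta)_++(D(t)-\theta)_+$. Depth changes at rate at most one along a path. Following $Q$ from each end until its depth is at most $\theta$ therefore shows that
$$\sigma\le\ell_Q(\theta).$$
Between $s$ and $x$, the path $P$ spends length at least $\theta-(D(s)-\theta)_+$ at depths in $(\theta,2\theta]$. The corresponding bound holds between $x$ and $t$. Hence
$$\ell_P(\theta)\ge\ell_P(2\theta)+2\theta-\sigma.$$
Finally, $d(s,t)\le D(s)+D(t)\le2\theta+\sigma$. Substituting into (3) gives $\ell_P(2\theta)\le2\sigma+\xi\le2\ell_Q(\theta)+\xi$. ∎

*Proof of Theorem III.1.* Sum Lemma III.2 over all players. Each edge lies on at most $C^*$ optimal paths, and $C_e\epsilon_e\le M$. Thus
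$$\sum_eC_e\,\ell_e(2\theta)\le(2C^*+M)A(\theta).$$
Add the inequality $A(2\theta)\le A(\theta)$ and divide by $B$. ∎

**Corollary III.3.** $\sum_e\ell_e^{1+1/M}\le\sum_e\ell_e=A(0)\le m$.

*Proof.* The first inequality is the case $\theta=0$. Hölder's inequality then gives $A(0)^{M+1}\le m\big(\sum_e\ell_e^{1+1/M}\big)^M\le mA(0)^M$. ∎

Let $\lambda=\max_e\ell_e$. Since $B\le(M+3)C^*$, we have
$$C/C^*\le(M+3)\lambda^{1/M}.\tag{4}$$
By Corollary III.3, $\lambda^{1/M}\le m^{1/(M+1)}$. So the case $\theta=0$ recovers the bound of [1] for routing games. The improvement will come from using all values of $\theta$ together.

## IV. Price of Anarchy

From now on $H$ is a $\phi$-expander with $m\ge4$. Put $\theta_0=(2\log m)/\phi$.

### A. Decay with Depth

We first choose a root close to half of the network. This is a version of the large-ball argument of Leighton and Rao [13], proved with the random partition of Calinescu, Karloff and Rabani [14].

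**Lemma IV.1.** *Some node $z$ satisfies $\mathrm{vol}\{v:d(z,v)>\theta_0\}\le m$.*

*Proof.* Suppose not. Then every ball of radius $\theta_0$ about a node has volume less than $m$. Choose $r$ uniformly in $[0,\theta_0]$, and independently order the nodes at random. Assign each node to the first node within distance $r$ of it. Every part of this partition has volume less than $m$, so at least $\frac12\phi\cdot2m=\phi m$ edges join different parts.

Fix an edge $e=uv$. List the nodes as $z_1,z_2,\dots$ in nondecreasing order of $\delta_j=\min\{d(z_j,u),d(z_j,v)\}$. If $e$ joins different parts, let $z_j$ be the first node in the random order with $\delta_j\le r$. Then $\delta_j\le r<\delta_j+\ell_e$, and $z_j$ precedes $z_1,\dots,z_{j-1}$ in the random order. For a given $j$ this has probability at most $\ell_e/(j\theta_0)$.

By Corollary III.3, the expected number of edges joining different parts is at most
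$$\frac m{\theta_0}\sum_{j=1}^{|V|}\frac1j\le\frac{m\,(1+\ln(m+1))}{\theta_0}<\phi m,$$
a contradiction. ∎

We take this node as the root. By (2), the function $A$ is continuous, nonincreasing and piecewise linear.

**Lemma IV.2.** *For all but finitely many $\theta\ge\theta_0$,*
$$\phi\,A(\theta)^{M+1}\le-A'(\theta)\,A(\theta/2)^M .$$

*Proof.* Exclude the depths of nodes and the maximum depths of edges. Let $U=\{v\in V:D(v)>\theta\}$, so that $\mathrm{vol}(U)\le m$. Let $N$ be the number of edges with $\ell_e(\theta)>0$, and let $b$ of them have no end in $U$. Then $N\le\mathrm{vol}(U)+b$.

By (2), the derivative of $\ell_e(\theta)$ is $-1$ on $\partial U$, is $-2$ on those $b$ edges, and is zero on all other edges. Hence
$$-A'(\theta)=|\partial U|+2b\ge\phi N.$$
Hölder's inequality, the bound $\ell_e(\theta)\le\ell_e$ and Theorem III.1 give
$$A(\theta)^{M+1}\le N\Big(\sum_e\ell_e(\theta)^{1+1/M}\Big)^M\le N A(\theta/2)^M.$$
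Together these prove the lemma. ∎

### B. Price of Anarchy for Expanders

**Theorem IV.3.** *Every game on a $\phi$-expander with $m\ge4$ edges has*
$$PoA=O\big(\Gamma(\phi,\bar\Lambda)\big),\qquad\text{where }\bar\Lambda=\max\{\Lambda,(\log\log m)^4\}.$$

*Proof.* Put $T=\log(\phi\lambda/8)$. By (4), it suffices to show that
$$T\le\sqrt{2M\bar\Lambda}+\tfrac12\log\bar\Lambda+O(1).\tag{5}$$
Let $a=\log(\phi\theta_0)=1+\log\log m$, and note that $2\le a\le2\bar\Lambda^{1/4}$. If $T-a<\sqrt{\bar\Lambda}$, then (5) holds. So assume that $T-a\ge\sqrt{\bar\Lambda}$.

On an edge of length $\lambda$, formula (2) shows that $\ell_e(\lambda/4)\ge\lambda/2$. Theorem III.1 therefore gives $A(\lambda/8)\ge\lambda^{1+1/M}/2$. For $\tau\le T$ define
$$f(\tau)=-\log\big(\phi^{1+1/M}A(2^\tau/\phi)\big).$$
This function is continuous, piecewise smooth and nondecreasing. Corollary III.3 gives $f\ge-\bar\Lambda$. Since $\phi\lambda\ge8$, the bound on $A(\lambda/8)$ gives $f(T)\le0$.

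With $\theta=2^\tau/\phi$ we have $f'(\tau)=-\theta A'(\theta)/A(\theta)$. By Lemma IV.2, for all but finitely many $\tau\in[a,T]$,
$$f'(\tau)\ge2^{\tau}\Big(\frac{A(\theta)}{A(\theta/2)}\Big)^M,$$
or equivalently
$$\tau\le M\big(f(\tau)-f(\tau-1)\big)+\log f'(\tau).\tag{6}$$

We integrate (6) over $[a,T]$. For the first term on the right,
$$\int_a^T\big(f(\tau)-f(\tau-1)\big)\,d\tau=\int_{T-1}^Tf-\int_{a-1}^af\le\bar\Lambda.$$
For the second, Jensen's inequality gives
$$\int_a^T\log f'(\tau)\,d\tau\le(T-a)\log\frac{\bar\Lambda}{T-a}\le\frac T2\log\bar\Lambda.$$
Hence $T^2-a^2\le2M\bar\Lambda+T\log\bar\Lambda$. Completing the square,
$$\big(T-\tfrac12\log\bar\Lambda\big)^2\le2M\bar\Lambda+a^2+\tfrac14\log^2\bar\Lambda=2M\bar\Lambda+O\big(\sqrt{\bar\Lambda}\big).$$
Taking square roots proves (5). ∎

The bound increases with $m$, so it also covers networks with at most $m$ edges.

## V. Lower Bounds

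Both lower bounds concern the price of stability, and so apply to every equilibrium of the game constructed.

**Theorem V.1.** *There are an absolute constant $\phi_0>0$ and a constant $\Lambda_0=\Lambda_0(M)$ with the following property. If $\phi\le\phi_0$ and $\Lambda=\log(\phi^{1+1/M}m)\ge\Lambda_0$, then some game on a $\phi$-expander with at most $m$ edges and degrees at most six has $PoS=\Omega(\Gamma(\phi,\Lambda))$.*

**Theorem V.2.** *Fix $M$, $\phi>0$ and $\Delta\ge3$. There is a $\gamma>0$ such that the following holds for all large $m$. Let $H$ be a $\phi$-expander with $m$ edges and all degrees in $[3,\Delta]$, in which at most $\sqrt m$ nodes lie on cycles of length at most $\sqrt{\log m}$. Then some game on $H$ has $PoS\ge2^{\gamma\sqrt{\log m}}$.*

### A. From Flows to Games

A *flow* is a finite list of simple paths $P_j$ with weights $\mu_j\ge0$. Its *loads* are $x_e=\sum_{j:e\in P_j}\mu_j$. Its *demands* ask for $\mu_j$ units between the ends of each $P_j$. It is a *Wardrop flow* if every $P_j$ is a shortest path for the edge lengths $x_e^M$.

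The next lemma is an instance of the known convergence of atomic equilibria to Wardrop equilibria (see [15]). We include the short proof.

**Lemma V.3.** *Suppose a Wardrop flow on $H$ has maximum load $X>0$, and its demands can be routed fractionally with maximum load at most $K$. Then some game on $H$ has $PoS\ge X/(2K)$.*

*Proof.* For an integer $N$ and each $j$, create $\lceil N\mu_j\rceil$ players whose terminals are the ends of $P_j$. Scaling and rounding the fractional routing shows that $C^*\le(K+o(1))N$ as $N\to\infty$.

Take a best equilibrium for each $N$; equilibria exist by [4]. The vectors $(C_e/N)_e$ are bounded. Let $y$ be any limit point. No player gains by moving to its path $P_j$. Summing these conditions and passing to the limit gives
$$\sum_ey_e^{M+1}\le\sum_ex_ey_e^M.$$
For the lengths $x_e^M$, each player's path is at least as long as its $P_j$, so
$$\sum_ex_e^{M+1}\le\sum_ey_ex_e^M.$$
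Adding yields $\sum_e(y_e^M-x_e^M)(y_e-x_e)\le0$, and hence $y=x$. The best equilibrium thus has social cost $(X+o(1))N$, and a large $N$ proves the lemma. ∎

### B. A Tight Instance

We use the following consequence of [16]. There is an absolute $\eta\in(0,1]$ such that, on every even number of at least four nodes, some cubic graph satisfies $|\partial U|\ge\eta|U|$ for all sets $U$ containing at most half of its nodes.

The construction has integer parameters $k\ge1$ and $T\ge M$.

*The tree.* Put $n_0=1$ and $n_t=\lceil(t-\log t)/M\rceil$ for $1\le t\le T$. Then
$$n_{t-1}\le n_t\le n_{t-1}+1,\qquad n_t\ge t/(3M).$$
Let
$$h=n_0+\dots+n_T,\qquad q=\lfloor(T+\log k)/M\rfloor .$$
Take a complete binary tree of height $h+q$, with its leaves at height 0. *Level $j$* consists of the links between heights $j-1$ and $j$. Replace each link on levels $1,\dots,h$ by a path of $k$ edges. The other links remain single edges.

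*Target loads.* Divide levels $1,\dots,h$, from the bottom, into blocks $0,\dots,T$, where block $t$ has $n_t$ levels. Put $c_1=1$. For a level $j$ in block $t\ge1$, put $c_j=(2^{t-1}/n_t)^{1/M}$. Note that $c_{j+1}\le2c_j$.

Let $D_j=c_1^M+\dots+c_j^M$. If $j$ is the $p$-th level of block $t$, then
$$D_j=2^{t-1}(1+p/n_t).\tag{7}$$
In particular $D_h=2^T$. If $b$ is the $p$-th level of a block $t\ge1$, let $a(b)$ be the level in position $\min\{p,n_{t-1}\}$ of block $t-1$.

**Lemma V.4.** *The map $b\mapsto a(b)$ takes each value at most twice. For $2\le b\le h$,*
$$D_b\le2D_{a(b)}\qquad\text{and}\qquad c_b\le4\cdot2^{b-a(b)}.$$

*Proof.* The first claim follows from $n_t\le n_{t-1}+1$. The second follows from (7), since $\min\{p,n_{t-1}\}/n_{t-1}\ge p/n_t$. For the third,
$$c_b^M\le\tfrac{3M}2\cdot2^{t-\log t}\le2^M\,2^{Mn_t},$$
while $b-a(b)\ge n_{t-1}\ge n_t-1$. ∎

*The flow.* For heights $a<b$, *class $(a,b)$* is the following set of paths. Under each node of height $b$, match the height-$a$ nodes of the left subtree with those of the right subtree, and join each pair by its tree path. If these paths have weight $\mu$, they put load $\mu2^{j-1-a}$ on every edge of level $j$ for $a<j\le b$, and no load elsewhere.

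Give class $(h,h+q)$ weight 1. Next, for $b=h,h-1,\dots,2$ in turn, give class $(a(b),b)$ the weight $\mu_b$ that brings the load on level $b$ to exactly $c_b$. Finally, bring level 1 to load $c_1=1$ by using each of its links as a path.

All these weights are nonnegative. Level $h$ is empty when it is treated. When a level $b<h$ is treated, each earlier class loads it at most half as much as level $b+1$, so its load is at most $c_{b+1}/2\le c_b$. Later classes do not touch level $b$. By Lemma V.4,
$$\mu_b\le c_b\,2^{1+a(b)-b}\le8 .$$

*Edges between leaves.* The *descent* of a branching node $v$ goes to its left child and then through right children to a leaf $\hat v$. Descents are pairwise edge-disjoint and end at distinct leaves.

Place a cubic expander as above on the leaves. For every class path, with ends $u$ and $v$, also add the edge $\hat u\hat v$ if it is absent. Each node is an end of at most two class paths, so all degrees are at most six. This completes the network. The edges between leaves carry no load in the flow.

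**Lemma V.5.** *The flow is a Wardrop flow, and its demands can be routed with maximum load at most 17.*

*Proof.* Use the lengths $x_e^M$. A node of height $a\le h$ is at distance exactly $kD_a$ from the set of leaves. In particular, the links of level 1 are shortest paths.

Between two nodes of height $a$, every simple path other than the tree path visits a leaf, and so has length at least $2kD_a$. By Lemma V.4, a path of class $(a(b),b)$ has length
$$2k(D_b-D_{a(b)})\le2kD_{a(b)}.$$
A path of class $(h,h+q)$ has length
$$2\sum_{j=0}^{q-1}2^{jM}\le2\cdot2^{qM}\le2k2^T=2kD_h.$$
Thus all paths of the flow are shortest paths.

Now reroute each class path with ends $u,v$ down the descent of $u$, across $\hat u\hat v$, and up the descent of $v$. Each node is an end of class paths of total weight at most 16, so each edge receives at most 16. The level-1 paths stay in place and add at most 1. ∎

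**Lemma V.6.** *The network is an $\eta/(24k)$-expander with at most $5k2^{h+q}$ edges.*

*Proof.* The tree has fewer than $2\cdot2^{h+q}$ links, and there are at most $\frac52\cdot2^{h+q}$ edges between leaves. This gives the edge count.

Consider a cut with $\beta$ edges, and let $U$ be a side containing at most half of the leaves. Then $U$ has at most $\beta/\eta$ leaves. If a branching node lies in $U$, its descent either ends in $U$ or contains a cut edge. So $U$ has at most $\beta/\eta+\beta$ branching nodes.

If a link has an interior node in $U$, then either its lower end is in $U$ or it contains a cut edge. There are at most $2\beta/\eta+2\beta$ such links, each with $k-1$ interior nodes. Altogether $|U|\le4k\beta/\eta$, and so $\mathrm{vol}(U)\le24k\beta/\eta$. The side of smaller volume satisfies the same bound. ∎

*Proof of Theorem V.1.* Put $\phi_0=\eta/24$ and $k=\lfloor\phi_0/\phi\rfloor$. By Lemma V.6, the network is a $\phi$-expander with at most $5\phi^{-1-1/M}2^{h+T/M}$ edges. It therefore has at most $m$ edges if
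$$h+T/M+\log5\le\Lambda.\tag{8}$$
Since $\sum_{t\le T}\log t=T\log T-O(T)$, the left side of (8) is at most $(T-\log T)^2/(2M)+\kappa T$ for some positive integer constant $\kappa$.

Let $R=\sqrt{2M\Lambda}$, and choose
$$T=\big\lfloor R+\tfrac12\log\Lambda\big\rfloor-4M\kappa .$$
For large $\Lambda$ we have $\max\{M,\sqrt\Lambda\}\le T\le2R$, and hence $0\le T-\log T\le R-4M\kappa$. The left side of (8) is then at most
$$\frac{R(R-4M\kappa)}{2M}+2\kappa R=\Lambda .$$

The top level of the tree has load
$$2^{q-1}\ge\tfrac14(k2^T)^{1/M}=\Omega(\Gamma(\phi,\Lambda)).$$
Lemmas V.3 and V.5 complete the proof. ∎

### C. Networks with Few Short Cycles

Here the network is given and we choose only the players. We replace the tree paths by random walks whose ends disperse.

We use the multicommodity max-flow min-cut theorem of [17], [18] in the following form. If the demand across every cut is at most $K$ times its number of edges, then the demands can be routed fractionally with maximum load $O(K\log|V|)$.

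*Proof of Theorem V.2.* In this proof constants may depend on $M$, $\phi$ and $\Delta$. Put $g=\sqrt{\log m}$ and $r=\lfloor\frac15\log_\Delta m\rfloor$. A ball of radius $2r$ hops has at most $\Delta m^{2/5}$ nodes, while $|V|\ge2m/\Delta$. So for large $m$ there is a node $z$ whose ball $U$ of radius $2r$ meets no cycle of length at most $g$. Also $\mathrm{vol}(U)\le m$.

*A dispersing walk.* View each edge as two opposite arcs. Every $W\subseteq U$ has $|\partial W|\ge\phi\,\mathrm{vol}(W)$. By the ordinary max-flow min-cut theorem, there is an antisymmetric function $\psi$ on arcs with $|\psi|\le1$ and
$$\sum_y\psi(v,y)=\phi\deg v\qquad(v\in U).$$
Put $\omega=3+\psi\in[2,4]$ and $\rho=(3-\phi)/(3+\phi)<1$.

At a node $v\in U$, give each incoming arc $(u,v)$ supply $\omega(u,v)$, and each outgoing arc $(v,y)$ demand $\rho\,\omega(v,y)$. Both totals equal $(3-\phi)\deg v\ge6$. We can transport the supplies to the demands without sending anything from an arc to its reverse. Indeed, Hall's condition is nontrivial only for a single incoming arc, and there it follows from $\omega(u,v)+\rho\,\omega(v,u)\le6$.

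Dividing the shipments by the supplies gives the transition probabilities $p$ of a non-backtracking walk on arcs, which we kill once it has left $U$. By construction, $\sum_\alpha\omega(\alpha)p(\alpha,\beta)\le\rho\,\omega(\beta)$ for every arc $\beta$. Iterating, and using $2\le\omega\le4$, we get
$$\sum_\alpha p^j(\alpha,\beta)\le2\rho^j\qquad(j\ge1).\tag{9}$$

*The flow.* Put $K=8/(1-\rho)$ and $J=\lfloor g/(6(4K)^M)\rfloor$. For large $m$ we have $1\le J\le r$ and
$$2J+1\le\frac{g}{2(4K)^M}.\tag{10}$$
Let $|e|$ be the number of hops from $z$ to the nearer end of $e$, and put
$$c_e=2^{(r-|e|)_+/g}.$$
The values on adjacent edges differ by a factor of at most $2^{1/g}$. The largest value is $X=2^{r/g}=2^{\Omega(g)}$.

If $|e|<r$, extend $e$ in both directions by independent $J$-step walks started from its two arcs. Distribute weight $c_e$ over the outcomes according to their probabilities. These walks stay in $U$, do not backtrack, and have fewer than $g$ edges, so they are simple paths. If $|e|\ge r$, use $e$ itself as a path of weight $c_e=1$.

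An edge from which a walk can reach $e$ within $J$ steps has value at most $2c_e$. Applying (9) to the two arcs of $e$ gives
$$c_e\le x_e\le c_e+8c_e\sum_{j\ge1}\rho^j\le Kc_e.\tag{11}$$

*It is a Wardrop flow.* All loads are at least 1, so a single edge of load 1 is a shortest path. Every other path $P$ of the flow lies in $U$. Let $c$ be the value $c_e$ on its first edge. By (11), the length of $P$ is at most $(2J+1)(2Kc)^M$.

Let $P'$ be a different simple path with the same ends. Then $P\cup P'$ contains a cycle meeting $U$, so $P'$ has more than $g-(2J+1)\ge g/2$ edges. Each of its first $\lceil g/2\rceil$ edges has load at least $c/2$. The length of $P'$ is therefore at least $(g/2)(c/2)^M$. By (10), this is at least the length of $P$.

*A better routing.* By (9), the paths ending at any node $v$ have total weight at most $(1+2\rho^JX)\deg v$. By expansion, the demand across every cut is at most $(1+2\rho^JX)/\phi$ times its number of edges. The demands can thus be routed with maximum load $O((1+\rho^JX)\log m)$.

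Our flow has maximum load at least $X$, and $J=\Omega(g)$. Lemma V.3 gives a game with
$$PoS=\Omega\Big(\frac{\min\{X,\rho^{-J}\}}{\log m}\Big)=2^{\Omega(\sqrt{\log m})}.\qquad∎$$

For fixed $\Delta\ge3$, a random $\Delta$-regular graph has conductance bounded away from zero with high probability [16]. By the standard first-moment count in the configuration model, the expected number of its nodes on cycles of length at most $g$ is $O(\Delta^g)=m^{o(1)}$. So Theorems IV.3 and V.2 both apply with high probability, and the worst price of anarchy over all games on the graph is $2^{\Theta(\sqrt{\log m})}$.

## VI. Conclusions

We have determined, up to a constant factor, the worst pure price of anarchy and price of stability of polynomial bottleneck games on undirected expanders in which all paths are available. The result holds for fixed $M$ and large $m$, whenever $\phi\le\phi_0$ and $\Lambda\ge(\log\log m)^4$. Constant conductance removes the polynomial loss of general networks. A superpolylogarithmic loss remains, even on random regular graphs and even at the best equilibrium. On these networks, selfish avoidance of congestion can be much worse than oblivious electrical routing.

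Two questions remain open. One is the exact order in the window $\Lambda<(\log\log m)^4$. The other is whether Theorem V.2 holds for every bounded-degree expander, without the assumption on short cycles.
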